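# IMAGE DENOISING BELOW THE PIXEL SIZE: ARBITRARY DESIGNS AND THE PRICE OF ADAPTATION

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08; Secondary 62G20, 52C10.

*Key words and phrases.* edge, deterministic design, jittered grid, pointwise estimation, adaptation, point-line incidences.

**Abstract.** A planar black-and-white image, whose edge is a graph of Hölder smoothness $\gamma\in(1,2]$, is observed in Gaussian noise at $n$ fixed points. On the regular grid, the colour of a design point can be recovered much closer to the edge than the pixel size $n^{-1/2}$, without knowing $\gamma$. We ask how much of this is due to the grid. For every design, all but $o(n)$ design points can be classified at distance $n^{-2\gamma/(3\gamma+1)+\varepsilon}$ from the edge, and the exceptional points do not depend on the image. The exponent is sharp, even for designs with exactly one point in each pixel. Adaptation to $\gamma$ costs a power of $n$ on the worst designs. We determine all sub-pixel exponents that one estimator can attain simultaneously, both over all designs and over designs with one point per pixel. The proofs rest on a one-sided version of the point-line minimal distance theorem and on new extremal configurations for it.

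## 1. Introduction

The accuracy with which an edge can be located depends strongly on the design. Korostelev and Tsybakov (1993) showed that an edge of smoothness $\gamma$ can be estimated at the rate $(n/\log n)^{-\gamma/(\gamma+1)}$ under a random design. Under the regular grid one cannot beat the pixel size $\delta=n^{-1/2}$.

Spokoiny, in the preprint [13] (see also Polzehl and Spokoiny (2003)), observed that this barrier disappears if one only asks for the image value *at a design point*. For $\gamma\in(1,2]$, a grid point can be classified at distance $n^{-\gamma/(\gamma+1)}$ from the edge, up to logarithmic factors, by a procedure that does not use $\gamma$. His proof approximates the slope of the edge by continued fractions.

That argument uses two things: the point of estimation belongs to the design, and the design is a lattice. In this paper we keep the first and drop the second. Is sub-pixel accuracy still possible, and is adaptation still free?

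We consider the model
$$Y_i=f_g(X_i)+\xi_i,\qquad f_g(x,y)=\mathbf 1(y>g(x)),\qquad i=1,\dots,n. \tag{1.1}$$
The points $X_i=(x_i,y_i)\in[0,1]^2$ are fixed and the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. The edge belongs to the class $\Sigma(\gamma)$, $1<\gamma\le2$, of functions on $\mathbb R$ with $|g'|\le1$ and $|g'(s)-g'(t)|\le|s-t|^{\gamma-1}$. We write $d_i(g)=|y_i-g(x_i)|$, which is within a factor $\sqrt2$ of the distance from $X_i$ to the edge.

A design is called *jittered* if $\sqrt n$ is an integer and each of the $n$ pixels of side $\delta$ contains exactly one design point. The position within the pixel is arbitrary, not random.

An arbitrary design may have isolated points, so some points must be excepted. Let $\Gamma\subseteq(1,2]$ be nonempty, let $\rho:\Gamma\to(1/2,1]$ satisfy $\inf\rho>1/2$, and put $\rho^*=\sup\rho$. We call $\rho$ *attainable* on a class of designs if the following holds. For every $\varepsilon>0$ and every sequence of designs in the class, there are estimators $\hat f$ and index sets $E_n$, depending on the design but not on $g$, such that $\#E_n=o(n)$ and, for each $\gamma\in\Gamma$,
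$$\sup_{g\in\Sigma(\gamma)}\ \max\Big\{\boldsymbol P_g\big(\hat f(X_i)\ne f_g(X_i)\big):\ i\notin E_n,\ d_i(g)\ge n^{-\rho(\gamma)+\varepsilon}\Big\}\to0 .$$
Thus $\rho$ describes the pointwise minimax accuracy at a typical design point. We prove that $\rho$ is attainable on all designs if and only if
$$(2+1/\gamma)\,\rho(\gamma)+\rho^*\le2\qquad\text{for all }\gamma\in\Gamma, \tag{1.2}$$
and on all jittered designs if and only if
$$(5+2/\gamma)\,\rho(\gamma)+\rho^*\le4\qquad\text{for all }\gamma\in\Gamma. \tag{1.3}$$

For known $\gamma$, both conditions give the exponent $2\gamma/(3\gamma+1)$. It lies strictly between $1/2$ and the grid exponent $\gamma/(\gamma+1)$. For unknown $\gamma$, they show that adaptation costs a power of $n$. By comparison, the price in pointwise estimation of a smooth regression function is logarithmic (Lepskii (1990); Gaïffas (2005) for degenerate designs).

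The closest earlier work is in combinatorial geometry. Cohen, Pohoata and Zakharov (2024) proved that among $N$ points of the unit square, each with a line through it, some point lies within $N^{-2/3+o(1)}$ of the line of another. Pohoata (2026) showed that $2/3$ is sharp, by carrying a construction of Hunter, Pohoata, Verstraëte and Zhang (2026) over to number fields.

These results concern strips centred at the points, which corresponds to known $\gamma$. Adaptation leads to strips that are thick on one side of the point and thin on the other. We prove a bound for such strips and show that its exponents are sharp in the range we need. Pohoata's points also lie on few parallel lines and leave most pixels empty, so jittered designs require a different construction.

Section 2 describes the procedure. Section 3 treats arbitrary designs and Section 4 jittered designs. Section 5 gives the lower bounds and proves (1.2) and (1.3). The geometric proofs are in the Appendices.

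## 2. Estimation procedure

Fix a finite set $\mathcal S$ of *scales* $(h,w)$ with $1/n\le w\le h\le1$. Let $v$ be the smallest $w$ that occurs.

A *template* at $X_i$ is a triple $U=(h,w,\ell)$, where $(h,w)\in\mathcal S$ and $\ell$ is an affine function with $|\ell'|\le1$ and $|y_i-\ell(x_i)|\ge4w$. It defines two windows,
$$U^1=\{|x-x_i|\le h,\ y>\ell(x)+w\},\qquad U^0=\{|x-x_i|\le h,\ y<\ell(x)-w\}.$$
For $s=0,1$, let $\mathcal U_s$ be the family of templates with $X_i\in U^s$. For $U\in\mathcal U_1$ and $V\in\mathcal U_0$ put
$$T_{U,V}=\sum_{X_j\in U^1\cap V^0}(Y_j-\tfrac12)-\sum_{X_j\in U^0\cap V^1}(Y_j-\tfrac12),$$
and let $N_{U,V}$ be the total number of terms. As in the testing approach of Le Cam and Birgé, we compare the candidates in pairs:
$$\hat f(X_i)=\mathbf 1\big(\text{some }U\in\mathcal U_1\text{ has }T_{U,V}>0\text{ for all }V\in\mathcal U_0\big).$$

Fix $r>0$ and set $K=\lceil8\sigma^2\log(n^{r+5}\#\mathcal S)\rceil$. We call $i$ *exceptional* if $N_{U,V}<K$ for some pair of templates at $X_i$. The set $E$ of exceptional indices does not depend on the image.

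Being non-exceptional plays the role of condition $(U.2)$ in [13]. There it follows from the lattice structure. Our task is to show that it holds at most points of any design.

## 3. Main results

Throughout, $c$ and $C$ denote positive constants whose values may change.

**Proposition 3.1.** *Let $g\in\Sigma(\gamma)$ and let $(h,w)\in\mathcal S$ satisfy $h^\gamma\le w$. With probability at least $1-n^{-r}$, we have $\hat f(X_i)=f_g(X_i)$ for all $i\notin E$ with $d_i(g)\ge4w$.*

*Proof.* Fix such an $i$, say with $f_g(X_i)=1$. The tangent to $g$ at $x_i$ gives a template $U\in\mathcal U_1$ with $f_g=1$ on $U^1$ and $f_g=0$ on $U^0$. For every $V\in\mathcal U_0$, the statistic $T_{U,V}$ is normal with mean $N_{U,V}/2$ and variance $\sigma^2N_{U,V}$. Hence $\boldsymbol P_g(T_{U,V}\le0)\le e^{-K/(8\sigma^2)}$.

Half-planes cut out at most $n^2$ subsets of the design, so there are at most $n^4\#\mathcal S$ different statistics $T_{U,V}$. The error probability at $X_i$ is therefore at most $n^{-r-1}$. The case $f_g(X_i)=0$ is symmetric. Summing over $i$ completes the proof. □

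To bound $\#E$ we need a geometric fact. A *flag* $\omega=(x,y,\beta)$ is a point $(x,y)$ together with the line of slope $\beta$ through it. The height of the point of $\omega'$ above the line of $\omega$ is
$$D(\omega,\omega')=y'-y-\beta(x'-x).$$
It satisfies
$$D(\omega,\omega')+D(\omega',\omega)=(x'-x)(\beta'-\beta). \tag{3.1}$$

**Proposition 3.2.** *Let $A\ge2$, and consider $N$ flags with $x\in[0,1]$ and $|y|,|\beta|\le A$. Suppose that*

*(a) every subfamily in which $|D|\le2$ for all pairs has at most $m$ members;*

*(b) no pair has $D\in[2,6]$.*

*Then $N\le Cm\,A^{3/2}\log^2A$.*

The proof is in Appendix A.

*Remark 3.1.* If $|D|>6$ for all distinct pairs, this is the bound of Cohen, Pohoata and Zakharov (2024), with a logarithm in place of $A^{\varepsilon}$. The point of (b) is that the empty strip lies on one side of the line. Some condition like (a) is then necessary, as the tangents to a concave arc show.

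We now attach a line to each exceptional index $i$. Choose $U\in\mathcal U_1$ and $V\in\mathcal U_0$ with $N_{U,V}<K$. The *type* of $i$ records which of the two templates has the smaller $h$ (ties are broken arbitrarily), and the scale $(h,w)$ of that template. Reflection in a horizontal line exchanges the two possibilities, so we only discuss the case where this template is $V$.

Put $d_U=y_i-\ell_U(x_i)$ and $d_V=\ell_V(x_i)-y_i$, and define
$$P_i=\frac{d_V\ell_U+d_U\ell_V}{d_U+d_V},\qquad \lambda_i(x)=\frac{\ell_V(x)-\ell_U(x)}{d_U+d_V}=1+\kappa_i(x-x_i).$$
The line $P_i$ passes through $X_i$, and $|\kappa_i|\le1/(2w)$. Also $\ell_U=P_i-d_U\lambda_i$ and $\ell_V=P_i+d_V\lambda_i$. Consider the region
$$R_i=\Big\{(x,y):\ |x-x_i|\le h,\quad|\lambda_i(x)|\ge\tfrac12,\quad-v\le\frac{y-P_i(x)}{\lambda_i(x)}\le w\Big\}.$$
Since $d_U\ge4w_U\ge4v$ and $d_V\ge4w$, the part of $R_i$ where $\lambda_i>0$ lies in $U^1\cap V^0$, and the rest lies in $U^0\cap V^1$. So *$R_i$ contains fewer than $K$ design points*.

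The thick side of $R_i$ switches where the two edges cross. To remove this effect we tilt the line and put $\tilde P_i=P_i+(\lambda_i-1)w/2$. This line also passes through $X_i$, and its slope is at most $5/4$ in modulus. If $|x-x_i|\le h$ and $|\lambda_i(x)|\ge1/2$, then
$$|y-\tilde P_i(x)-w/2|\le|\lambda_i(x)|\,w/2\quad\Longrightarrow\quad(x,y)\in R_i. \tag{3.2}$$

**Proposition 3.3.** *Consider exceptional indices of one type, with scale $(h,w)$, whose abscissae lie in an interval $I$ of length $h$. Suppose that on $I$ their lines $\tilde P_i$ stay within $z$ of one fixed line, where $w\le z\le3$. Then their number is at most*
$$CK\,(w/v)^{1/2}(z/w)^{3/2}\log^3n .$$

*Proof.* Split the indices into $O(\log n)$ classes. One class is $|\kappa_i|\le1/(4h)$, and the others have the form $\kappa\le|\kappa_i|<2\kappa$. For a class of the second kind, cut the axis into consecutive intervals of length $1/(8\kappa)$, and split the class according to the number modulo 32 of the interval containing $x_i$. Within each resulting class, every pair $i,j$ satisfies
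$$|\lambda_i(x_j)-1|\le1/4\qquad\text{or}\qquad|\lambda_i(x_j)|\ge2. \tag{3.3}$$

Join $i\ne j$ when $X_j\in R_i$ or $X_i\in R_j$. This graph has average degree at most $2K-2$, so it has an independent set containing a fraction $1/(2K)$ of the class. We work in this set.

Write $\tilde D_{ij}=y_j-\tilde P_i(x_j)$ and $D_{ij}=y_j-P_i(x_j)$. By (3.2) and (3.3), no $\tilde D_{ij}$ lies in $[w/4,3w/4]$.

Suppose next that $i\ne j$ and $|\tilde D_{ij}|\le w/4$. Then (3.2) rules out the second case of (3.3). Hence $|D_{ij}|\le3w/8$, and $X_j\notin R_i$ forces $D_{ij}<-3v/4$.

Take $m$ indices with $|\tilde D_{ij}|\le w/4$ for all pairs, and let $\beta_i$ be the slope of $P_i$. By (3.1),
$$3v/2<(x_j-x_i)(\beta_i-\beta_j)\le3w/4\qquad(i\ne j).$$
Order the indices by abscissa, and sum the square roots of these products over consecutive pairs. The Cauchy–Schwarz inequality gives $(m-1)\sqrt{3v/2}\le\sqrt{3w/4}$. Thus $m\le2\sqrt{w/v}$.

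Finally, subtract the fixed line, map $I$ onto $[0,1]$, and measure heights in units of $w/8$. Proposition 3.2 then applies to the flags $(X_i,\tilde P_i)$ with $A=16z/w$. □

**Theorem 3.1.** *For every design,*
$$\#E\le CK\log^3n\sum_{(h,w)\in\mathcal S}h^{-1/2}w^{-1}v^{-1/2}.$$

*Proof.* Fix a type and cover $[0,1]^2$ by $O(h^{-2})$ squares of side $h$. In each square apply Proposition 3.3, with a horizontal side as the fixed line and $z=3h$. □

*Discussion 3.1.* For known $\gamma$, take the single scale $(w^{1/\gamma},w)$ with
$$w=\big(n^{-1}\log^5n\big)^{2\gamma/(3\gamma+1)}.$$
Then $\#E=O(n/\log n)$. With probability at least $1-n^{-r}$, all other design points at distance at least $4w$ from the edge are classified correctly. For $\gamma=2$ the exponent is $4/7$, and nothing has been assumed about the design.

## 4. The case of a jittered design

For jittered designs the dependence on the finest width $v$ can be improved. We use the following form of an inequality of Roth (1972), now known as the high-low inequality (Guth, Solomon and Wang (2019); Cohen, Pohoata and Zakharov (2024), Theorem 1.7). We include its proof for completeness.

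**Lemma 4.1.** *Let $\eta$ be smooth and compactly supported with $\int\eta=0$, and let $B\ge1$. Let $\nu$ be a finite measure on affine functions $P$ with $|P'|\le B$, giving mass at most $m_1$ to each unit square in the coordinates $(P(0),P')$. Let $\pi$ be a finite measure on $[0,1]\times\mathbb R$ giving mass at most $m_2$ to each axis-parallel $B^{-1}\times1$ rectangle. Then*
$$\Big|\iint\eta(y-P(x))\,d\nu\,d\pi\Big|\le C_\eta\big(B\,m_1m_2\,\|\nu\|\,\|\pi\|\big)^{1/2}.$$

*Proof.* Put $G(x,y)=\int\eta(y-P(x))\,d\nu$. Let $\vartheta\ge0$ be a smooth cutoff equal to 1 on $[0,2]$. The Sobolev inequality on each rectangle gives
$$\int G^2\,d\pi\le Cm_2B\sum_{i,j\in\{0,1\}}\iint\vartheta(x)\,\big|B^{-i}\partial_x^i\partial_y^jG\big|^2\,dx\,dy .$$
Each function inside the modulus has the form $\int a(P)\,\eta^{(l)}(y-P(x))\,d\nu$ with $|a|\le1$ and $l\le2$.

Since $\int\eta^{(l)}=0$, the autocorrelation of $\eta^{(l)}$ equals $\zeta''$ for a smooth compactly supported $\zeta$. After expanding the square, a pair of lines with difference $\Delta$ contributes at most $|\int\vartheta(x)\,\zeta''(\Delta(x))\,dx|$. Two integrations by parts bound this by $C(1+|\Delta'|)^{-3}$. It vanishes unless $|\Delta(0)|\le C(1+|\Delta'|)$.

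For a fixed line, the other lines that contribute and have $|\Delta'|\le2^j$ carry mass at most $Cm_14^j$. Summing over $j\ge0$ gives $\int G^2d\pi\le CBm_1m_2\|\nu\|$. The Cauchy–Schwarz inequality completes the proof. □

From now on, $\phi\not\equiv0$ is a fixed smooth, even, nonnegative function, supported in $[-1,1]$, with nonnegative Fourier transform. A convolution square will do.

**Theorem 4.1.** *There is a constant $C_0$ with the following property. If the design is jittered and every scale satisfies $w\le\delta$ and $nhw\ge C_0K$, then*
$$\#E\le C\sum_{(h,w)\in\mathcal S}\Big(nh+\frac{K\log^3n}{n\,h\,w^{5/2}v^{1/2}}\Big).$$

*Proof.* Fix a type, and note that $h\ge C_0\delta$. Discard the $O(nh)$ points within $3h$ of the boundary of the unit square.

We have $\lambda_i\ge1$ on at least one side of $x_i$. By symmetry it suffices to count the indices for which this is the right side. Put $Q_i=\tilde P_i+w/2$. By (3.2), the parallelogram
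$$\{x_i\le x\le x_i+h,\ |y-Q_i(x)|\le w/2\}$$
contains fewer than $K$ design points.

Take the $N$ such indices whose points lie in a given square of side $h/2$. Let $I$ be the interval of length $h/2$ immediately to the right of the projection of this square. Define
$$S(z)=z^{-1}\sum_i\sum_{j:\,x_j\in I}\phi\big((y_j-Q_i(x_j))/z\big).$$
Then $S(w/2)\le CNK/w$.

Let $z^*$ be a dyadic multiple of $w$ that is comparable to a large constant times $\delta$. Every column of pixels over $I$ contains, for each $i$, a design point at which $\phi((y_j-Q_i(x_j))/z^*)\ge\phi(0)/2$. Hence $S(z^*)\ge cNnh$. If $C_0$ is large, it follows that
$$S(z^*)-S(w/2)\ge cNnh .$$

For dyadic $z$ with $w/2\le z<z^*$, apply Lemma 4.1 with $\eta(t)=\phi(t)-\phi(t/2)/2$. To do so, map $I$ onto $[0,1]$ and measure heights in units of $z$. We may take $B=h/z$, $m_2=C$ and $\|\pi\|\le Cnh^2$. Proposition 3.3 gives $m_1=CK(w/v)^{1/2}(z/w)^{3/2}\log^3n$. Therefore
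$$|S(z)-S(2z)|\le C\big(KNnh^3\,w^{-1}v^{-1/2}z^{-3/2}\log^3n\big)^{1/2}.$$
Summing over $z$ yields $N\le CKh\,n^{-1}w^{-5/2}v^{-1/2}\log^3n$. There are $O(h^{-2})$ squares, and the assertion follows. □

## 5. Rate-optimality

Fix $\gamma\in(1,2]$ and $1/2<a\le b$. Call a design point $X_i$ *ambiguous* if there are an affine function $g_0$ with $|g_0'|\le1$ and a function $g_1\in\Sigma(\gamma)$ such that
$$d_i(g_0)\ge n^{-b},\qquad d_i(g_1)\ge n^{-a},$$
and $f_{g_0},f_{g_1}$ differ at $X_i$ but at no other design point.

Only $Y_i$ then distinguishes the two images. So every estimator errs at $X_i$ with probability at least $\Phi(-1/(2\sigma))$ under one of them, where $\Phi$ is the standard normal distribution function.

**Theorem 5.1.** *(i) If $(2+1/\gamma)a+b>2$, then for every large $n$ there is a design all of whose points are ambiguous.*

*(ii) If $(5+2/\gamma)a+b>4$, then for every large square $n$ there is a jittered design with $n-o(n)$ ambiguous points.*

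The proof is in Appendix B. We can now answer the question of the introduction.

**Theorem 5.2.** *Let $\Gamma\subseteq(1,2]$ be nonempty and let $\rho:\Gamma\to(1/2,1]$ satisfy $\inf\rho>1/2$. Then $\rho$ is attainable on all designs if and only if (1.2) holds. It is attainable on all jittered designs if and only if (1.3) holds.*

*Proof.* For sufficiency we may assume $\varepsilon<\inf\rho-1/2$. For $\gamma\in\Gamma$, round $n^{-\rho(\gamma)+\varepsilon}/4$ down to a power of 2 and call the result $w_\gamma$. Round $w_\gamma^{1/\gamma}$ down to a power of 2 and call it $h_\gamma$. The set $\mathcal S$ of these scales has $O(\log^2n)$ elements, $K=O(\log n)$, and $v\ge n^{-\rho^*+\varepsilon}/8$.

Under (1.2), each term of the sum in Theorem 3.1 is $O(n^{1-\varepsilon})$.

Under (1.3), we have $\rho(\gamma)\le2\gamma/(3\gamma+1)\le\gamma/(\gamma+1)$, so $nh_\gamma w_\gamma\ge cn^{\varepsilon}$. Also $w_\gamma\le\delta$ and $h_\gamma\le n^{-1/4}$. Thus Theorem 4.1 applies, and each of its terms is $O(n^{3/4}+n^{1-\varepsilon}\log^4n)$.

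In both cases $\#E=o(n)$, and Proposition 3.1 gives attainability.

Conversely, suppose that the relevant inequality fails at $\gamma$. Choose $\gamma'\in\Gamma$ with $\rho(\gamma')\ge\rho(\gamma)$ such that it still fails with $\rho(\gamma')$ in place of $\rho^*$. Apply Theorem 5.1 with $a=\rho(\gamma)-\varepsilon$ and $b=\rho(\gamma')-\varepsilon$, where $\varepsilon$ is small. Any set of $o(n)$ indices misses an ambiguous point. Since $g_0\in\Sigma(\gamma')$ and $g_1\in\Sigma(\gamma)$, the profile $\rho$ is not attainable. □

*Discussion 5.1.* Even over jittered designs, no estimator attains the exponent $2\gamma/(3\gamma+1)$ for two different values of $\gamma$. For instance, suppose we insist on $\rho(2)=4/7$. The best exponent at $\gamma=3/2$ then drops from $6/11$ to $72/133$ over jittered designs, and to $15/28$ over all designs.

Applying (1.3) to $\Gamma=\{\gamma,2\}$ with $\gamma$ close to 1 gives more. No estimator has an exponent above $1/2$ for every $\gamma\in(1,2]$ on all jittered designs. So sub-pixel accuracy at typical design points is a property of all designs, whereas the free adaptation found in [13] can be destroyed by moving each point within its own pixel.

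*Discussion 5.2.* We have treated planar images with two known levels and $\gamma\le2$. Our lower bounds determine exponents, not logarithmic factors. Smoother edges would require an analogue of Proposition 3.2 for polynomial curves, which we do not have.

## Appendix A. Proof of Proposition 3.2

The argument is of Delsarte's type. We exhibit a positive definite kernel on flags that is nonpositive away from incidences.

Write $\phi(t)=\int_0^\infty a(s)\cos(st)\,ds$ with $a\ge0$, and put
$$\Psi(t)=(2\pi)^{-1/2}\int_0^\infty a(s)\,s^{1/2}e^{ist}\,ds,\qquad\psi=\operatorname{Re}\Psi .$$
The function $\psi$ is positive definite on $\mathbb R$. The function $\Psi$ is holomorphic in the upper half-plane and continuous up to the boundary. One integration by parts gives $|\Psi(t)|\le C/(1+|t|)$ there.

**Lemma A.1.** *Let $t_1<t_2$ and $L=t_2-t_1$. There is a function $k_L$ with $k_L(s)\ge\frac14(L+s)^{-3/2}$ such that*
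$$\int_{\mathbb R}\frac{\psi(t)\,dt}{\sqrt{|t-t_1||t-t_2|}}=\frac{\phi(t_1)+\phi(t_2)}{\sqrt L}-\int_0^\infty\big[\phi(t_1-s)+\phi(t_2+s)\big]k_L(s)\,ds. \tag{A.1}$$

*Proof.* Let $I_1,I_2,I_3$ be the integrals of $\Psi(t)|t-t_1|^{-1/2}|t-t_2|^{-1/2}$ over $(-\infty,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$. Cauchy's theorem for $\Psi(t)(t-t_1)^{-1/2}(t-t_2)^{-1/2}$ gives $-I_1-iI_2+I_3=0$. The left side of (A.1) therefore equals
$$\operatorname{Re}\big[(1+i)I_1+(1-i)I_3\big].$$

From $\int_0^\infty e^{is\tau}\tau^{-1/2}d\tau=e^{i\pi/4}\sqrt{\pi/s}$ we obtain
$$\operatorname{Re}[(1-i)\Psi(t)]=-\frac1\pi\int_0^\infty\phi'(t+\tau)\,\tau^{-1/2}\,d\tau .$$
Fubini's theorem now gives
$$\operatorname{Re}[(1-i)I_3]=-\int_0^\infty\phi'(t_2+s)H(s)\,ds,\qquad H(s)=\frac1\pi\int_0^1\frac{d\theta}{\sqrt{\theta(1-\theta)(L+\theta s)}} .$$
Here $H(0)=L^{-1/2}$, and
$$k_L(s):=-H'(s)=\frac1{2\pi}\int_0^1\frac{\theta\,d\theta}{\sqrt{\theta(1-\theta)}\,(L+\theta s)^{3/2}}\ge\frac14(L+s)^{-3/2}.$$
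Integration by parts produces the two terms of (A.1) that involve $t_2$. Since $\Psi(-t)=\overline{\Psi(t)}$ on $\mathbb R$, the integral $I_1$ produces the other two in the same way. □

**Step 1: preparation.** Add a copy of the family, shifted upwards by $10A$. For a pair taken from different copies, $D=D(\omega,\omega')$ and $D'=D(\omega',\omega)$ have opposite signs and moduli in $[7A,13A]$. So (a) and (b) hold for the doubled family.

Replace each flag by the uniform probability distribution on
$$\{(x+s/(4A),\ y,\ \beta+t/4):\ s,t\in[0,1]\}.$$
Let $\mu$ be the sum of these $2N$ distributions. The perturbation changes every value of $D$ by less than 1. By (b),
$$\phi(D-4)=0\qquad\mu\times\mu\text{-almost everywhere}. \tag{A.2}$$

Consider the box of flags $\omega$ with $|x-x_0|\le u_1$, $|\beta-\beta_0|\le u_2$ and $|D(\omega_0,\omega)|\le z$. We have
$$D(\omega,\omega')=D(\omega_0,\omega')-D(\omega_0,\omega)-(\beta-\beta_0)(x'-x).$$
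So the box splits into $O((1+u_1u_2)(1+z))$ pieces, within each of which $|D|\le1$. By (a), both its $\mu$-mass and the number of unperturbed flags in it are at most
$$Cm(1+u_1u_2)(1+z). \tag{A.3}$$

**Step 2: positivity.** Let $P_\omega$ be the line of $\omega$, and define
$$\mathcal K(\omega,\omega')=\int_{\mathbb R}\psi\big(P_{\omega'}(s)-P_\omega(s)\big)\,|s-x|^{-1/2}|s-x'|^{-1/2}\,ds .$$
Substitute $t=P_{\omega'}(s)-P_\omega(s)$. Then $\mathcal K$ becomes the left side of (A.1), with
$$\{t_1,t_2\}=\{D,-D'\},\qquad L=|x'-x|\,|\beta'-\beta| .$$

The same integral with $|\psi|$ in place of $\psi$ is at most $C\log(2+1/L)$, which is integrable with respect to $\mu\times\mu$. For each fixed $s$, the integrand is a positive definite kernel. By Fubini's theorem,
$$\iint\mathcal K\,d\mu\,d\mu\ge0. \tag{A.4}$$

For a pair from different copies, $t_1$ and $t_2$ have the same sign and moduli in $[6A,14A]$. Then (A.1) gives $\mathcal K\le-cA^{-3/2}$. These pairs contribute at most $-cN^2A^{-3/2}$ to (A.4).

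In general, (A.1) gives $\mathcal K\le L^{-1/2}(\phi(D)+\phi(D'))$. It remains to bound the positive contributions.

**Step 3: pairs with $L<1$.** If $\mathcal K>0$, then $|D|,|D'|\le2$. The unperturbed pair then has $|D|\le3$ and, by (3.1), $|x'-x||\beta'-\beta|\le6$.

For a fixed unperturbed $\omega$, such flags $\omega'$ lie in $O(\log A)$ boxes with $u_1u_2\le C$ and $z=3$. By (A.3), there are $O(Nm\log A)$ such pairs in all. For each of them, the mean of $\log(2+1/L)$ over the perturbation is $O(\log A)$. The total contribution is $O(Nm\log^2A)$.

**Step 4: pairs with $L\ge1$.** Group these pairs by the powers of two $u_1,u_2$ for which $u_1/2<|x'-x|\le u_1$ and $u_2/2<|\beta'-\beta|\le u_2$. Since $u_1\le2$, $u_2\le8A$ and $u_1u_2\ge1$, there are $O(\log^2A)$ groups.

Fix a group. Cover the $(x,\beta)$-plane by the $2u_1\times2u_2$ cells with corners in $u_1\mathbb Z\times u_2\mathbb Z$. These cells have bounded overlap, and every pair of the group lies in a common cell.

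Let $\nu$ be the restriction of $\mu$ to one cell. A shear, a horizontal translation and a horizontal dilation preserve $D$, and they map the cell to $x\in[0,1]$, $\beta\in[0,B]$ with $B=4u_1u_2$. By (A.2), we may replace $\phi$ by $\eta=\phi-\phi(\cdot-4)$, which has integral zero. By (A.3), Lemma 4.1 applies to the lines and points of $\nu$ with $m_1,m_2\le Cm$. Hence
$$\iint\phi(D)\,d\nu\,d\nu\le Cm\,(u_1u_2)^{1/2}\|\nu\| .$$
Since $L^{-1/2}\le2(u_1u_2)^{-1/2}$ on the group, the group contributes $O(Nm)$.

Combining the steps, (A.4) gives $cN^2A^{-3/2}\le CNm\log^2A$, as required. □

## Appendix B. Proof of Theorem 5.1

Put $w=n^{-a}$, $v=n^{-b}$ and $h=C_1w^{1/\gamma}$, where $C_1$ is a large constant.

**Lemma B.1.** *Let $P$ be a line through $X_i$ with $|P'|\le1/2$. Suppose that no other design point satisfies both $|x_j-x_i|\le h$ and $y_j-P(x_j)\in[-2w,v]$. Then $X_i$ is ambiguous.*

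*Proof.* Take $g_0=P+v$ and $g_1(x)=g_0(x)-2w\,\phi((x-x_i)/h)/\phi(0)$. For large $C_1$ we have $g_1\in\Sigma(\gamma)$. Moreover $d_i(g_0)=v$ and $d_i(g_1)=2w-v\ge w$. Since $0\le\phi\le\phi(0)$, the point $X_i$ is the only design point with $g_1(x_j)<y_j\le g_0(x_j)$. □

We shall bend configurations with the two maps
$$(x,y,\beta)\mapsto(x,\ y+\tau x^2,\ \beta+2\tau x),\qquad(x,y,\beta)\mapsto(x+2\tau\beta,\ y+\tau\beta^2,\ \beta). \tag{B.1}$$
The first adds $\tau(x'-x)^2$ to $D$, and the second adds $\tau(\beta'-\beta)^2$.

Fix a totally real number field of degree $k\ge4$. Its $k$ embeddings identify its ring of integers $\mathcal O$ with a lattice in $\mathbb R^k$, with coordinatewise multiplication. Write $\|z\|=\max_j|z_j|$ and $\|z\|_*=\max_{j\ge2}|z_j|$. Every nonzero $z\in\mathcal O$ has $|z_1\cdots z_k|\ge1$, so
$$|z_1|\ge\|z\|_*^{1-k}. \tag{B.2}$$
Constants may now depend on the field.

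### B.1. Arbitrary designs

The case $m=1$ of the next lemma is Pohoata's (2026) construction. We superpose many sheared copies of it and remove the resulting incidences by bending.

**Lemma B.2.** *Let $M$ be large and $1\le m\le M^k$. There are at least $cmM^{3k-2}$ flags, with points in $[0,1]^2$ and $|\beta|\le1/2$, such that $D\notin[-cM^{-2k},\,cM^{-2k}m^{-2}]$ for all distinct pairs.*

*Proof.* There are at least $cM^k$ elements $p\in\mathcal O$ with $\|p\|\le M$. By (B.2), their values $p_1/M$ are $cM^{-k}$-separated. So we can choose a set $\mathcal P$ of at least $cm$ of them whose values $p_1/M$ are $c/m$-separated.

Consider the triples
$$(x,y,\beta)=(x,\ x^2+px+t,\ 2x+p),$$
where $p\in\mathcal P$ and $x,t\in\mathcal O$ satisfy $\|x\|\le M$, $\|t\|\le M^2$ and $\sum_jt_j=0$. There are at least $cmM^{3k-2}$ of them.

For any pair, $D\in\mathcal O$ and $\|D\|\le CM^2$. If $p=p'$, then $D=(x'-x)^2+t'-t$, whose coordinates sum to $\sum_j(x_j'-x_j)^2$. So for $p=p'$ we have $D=0$ only when the triples coincide.

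Pass to the real flags $(x_1/M,\,y_1/M^2,\,\beta_1/M)$. By (B.2), a distinct pair satisfies one of two alternatives:

- $|D|\ge cM^{-2k}$;
- $D=0$ and $|(\beta'-\beta)-2(x'-x)|\ge c/m$.

Apply both maps (B.1), with $\tau$ a small constant multiple of $M^{-2k}$. In the first case we still have $|D|\ge cM^{-2k}$. In the second case we now have $D\ge cM^{-2k}m^{-2}$. A translation and a fixed rescaling of the axes complete the proof. □

*Proof of (i).* Choose $M$ so that $h\,cM^{-2k}=2w$, with $c$ from Lemma B.2, and take $m=\min\{(w/v)^{1/2},M^k\}$. Place copies of the configuration, scaled by $h$, in $ch^{-2}$ squares at mutual distance at least $3h$. Lemma B.1 applies to every point. The number of points is at least
$$c\,n^{-a/k}\min\big\{n^{((2+1/\gamma)a+b)/2},\ n^{2a}\big\}.$$
For large $k$ and then large $n$, this exceeds $n$. Keep any $n$ of the points. □

### B.2. Jittered designs

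We use Khinchin's flatness theorem (see Kannan and Lovász (1988)). It states that if a convex body in $\mathbb R^k$ contains no point of a lattice, then its width along some nonzero vector of the dual lattice is at most a constant depending only on $k$.

**Lemma B.3.** *For large $R$ there is $\theta\in\{0\}\times[R,2R]^{k-1}$ such that every translate of*
$$\mathcal B=\{z:\ |z_1|\le R^{4-k},\ \|z\|_*\le R,\ |\langle\theta,z\rangle|\le1\}$$
*meets $\mathcal O$.*

*Proof.* If some translate misses $\mathcal O$, then the dual lattice has a nonzero vector $u$ in a fixed multiple of the polar body of $\mathcal B$. This means that $|u_1|\le CR^{k-4}$ and $\|u-s\theta\|_*\le C/R$ for some $|s|\le C$. In particular $\|u\|_*\le CR$.

The dual lattice is contained in a rational multiple of $\mathcal O$, so its nonzero vectors satisfy $|u_1\cdots u_k|\ge c$. Cutting into boxes of small volume shows that a centred axis-parallel box contains at most $C$ times its volume of such vectors. Hence at most $CR^{k-4}\varrho^{k-1}$ candidates $u$ have $\varrho/2<\|u\|_*\le\varrho$.

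Choose $\theta$ uniformly at random. For each of these candidates, the condition on $\theta$ has probability at most $C(R\varrho)^{2-k}$. Summing over dyadic $\varrho\le CR$, the probability of failure is at most $\sum CR^{-2}\varrho\le C/R<1$. □

**Lemma B.4.** *Let $R$ be large and $m\ge1$, and suppose that $J=mR^{k-3}/4$ is an integer. Put $W=m^{-1}R^{-4k/3-3}$. One can place one point in each cell of the $J\times J$ partition of $[0,1]^2$ so that the following holds. All but a fraction $O(1/\log R)$ of the points lie on a line, of slope at most $1/2$ in modulus, relative to which no other point has height in $[-W,W/m^2]$.*

*Proof.* **The points.** Let $B$ be a large constant, and partition $[0,mR]\times[0,BmR]$ into $J\times J$ cells. The columns have width $4R^{4-k}$. Take $\theta$ from Lemma B.3. For each column choose $x\in\mathcal O$ with $\|x\|_*\le R$ and with $x_1$ within $R^{4-k}$ of the middle of the column.

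Let $\zeta$ belong to a fixed bounded fundamental domain of $\mathcal O$; it will be chosen below. Put
$$F(x,y)=\sum_{j\ge2}\big(x_j^2+\theta_j\zeta_jx_j-\theta_jy_j\big).$$
For each cell in the column of $x$, Lemma B.3 provides $y\in\mathcal O$ such that $y_1$ is within $R^{4-k}$ of the middle height of the cell, $\|y\|_*\le CR$, and $|F(x,y)|\le1$. The points are the pairs $(x_1,y_1)$.

Define $\alpha=\alpha(x)$ by $\alpha_1=\zeta_1$ and $\alpha_j=\zeta_j+2x_j/\theta_j$ for $j\ge2$. Then $\|\alpha\|\le C$, and
$$F(x+z,y+z')-F(x,y)=\sum_{j\ge2}z_j^2+\langle\theta,\alpha z-z'\rangle. \tag{B.3}$$

**The lines.** Put $Q_0=R^{1/3}$ and $Q=Q_0\log R$. By Minkowski's convex body theorem, there are $p,q\in\mathcal O$ with
$$q\ne0,\qquad\|q\|\le Q,\qquad\|q\alpha-p\|\le C_2/Q. \tag{B.4}$$
Call the column *good* if every solution of (B.4) has $\min_j|q_j|>Q_0$.

Take $\zeta$ uniformly at random. For each $q\neq0$, the vector $q\alpha$ is then uniform modulo $\mathcal O$, so (B.4) is solvable in $p$ with probability $O(Q^{-k})$. There are $O(Q^{k-1}Q_0)$ elements $q$ with $\|q\|\le Q$ and $\min_j|q_j|\le Q_0$. So we can fix $\zeta$ such that only a fraction $O(1/\log R)$ of the columns are not good.

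In a good column take a solution of (B.4) and put $\beta=p/q$. Then $\|\beta-\alpha\|\le C_2/(QQ_0)$. Give the points of this column the slope $\beta_1$.

**The heights.** Let $(x,y)$ be in a good column, and let $(x+z,y+z')$ be another chosen pair.

Suppose first that $z'\ne\beta z$. Then $qz'-pz$ is a nonzero element of $\mathcal O$ with $\|qz'-pz\|_*\le CQR$. By (B.2),
$$|z_1'-\beta_1z_1|\ge cQ^{-k}R^{1-k}.$$

Suppose next that $z'=\beta z$. Then $z\ne0$, and $|\alpha_jz_j-z_j'|\le C_2|z_j|/(QQ_0)$ for every $j$. If $\|z\|\le Q_0$, then $(p,q)=(z',z)$ solves (B.4), which is impossible in a good column. If $\|z\|_*>Q_0$, then the right side of (B.3) is at least
$$\|z\|_*\big(\|z\|_*-CQ_0/\log R\big)>2,$$
which contradicts $|F|\le1$. Therefore $|z_1|>Q_0$.

Now rescale the rectangle to the unit square. For large $B$, the slopes are at most $1/4$ in modulus. For each pair considered above, one of two alternatives holds:

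- $|D|\ge W_0:=c\,m^{-1}(QR)^{-k}$;
- $D=0$ and $|x'-x|\ge1/(mR)$.

Apply the first map in (B.1) with $\tau=W_0/2$. Since $W_0<1/(4J)$, every point stays in its cell, and the slopes stay below $1/2$ in modulus. Afterwards, either $|D|\ge W_0/2$ or $D\ge W_0/(2m^2R^2)$. For large $R$ we have $W<W_0/(2R^2)$, and the lemma follows. □

*Proof of (ii).* The hypothesis can be written as
$$(3a-3/2)+(b-a)/2>1/2-a/\gamma .$$
So we can choose $e\in(0,3a-3/2)$ and $e'\in[0,(b-a)/2]$ with
$$1/2-a/\gamma<e+e'<1/2 .$$
Apply Lemma B.4 with $m=n^{e'}$ and $J=\lfloor n^{e+e'}\rfloor$. Then $R^{k-3}\asymp n^{e}$, and
$$JW\asymp n^{-e(k+18)/(3k-9)} .$$
Since $1/2+e/3<a$, we can fix $k$ so that $\delta JW\ge2w$ for large $n$. As $m^2\le w/v$, we also have $\delta JW/m^2\ge v$.

Fill the unit square with blocks of $J\times J$ pixels, and put a scaled copy of the configuration in each block. Put an arbitrary point in each remaining pixel. There are $o(n)$ remaining pixels, because $J\delta\to0$.

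Since $h=o(J\delta)$ and $J\to\infty$, only $o(n)$ points lie within $2h$ of the boundary of a block. Only $o(n)$ points lie in columns that are not good. Lemma B.1 applies to all the others. □
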